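# A constant max-flow min-multicut ratio for uniform meshes of fixed dimension and for doubling networks without bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tardos and Vazirani showed that in a network with an excluded minor the minimum multicut is within a constant factor of the maximum multicommodity flow. We prove such a bound for networks that need not exclude any minor. For a $d$-dimensional mesh with capacities between $1$ and $U$, and arbitrary source–sink pairs, the ratio is $O(d\log 2U)$. For $d\ge3$ this is best possible. The ratio is also constant for networks whose capacities satisfy a doubling condition and an isoperimetric inequality on balls, both with fixed constants. The proofs rest on a new decomposition theorem and give approximation algorithms with the same factors. For the same networks, with their parameters fixed, the ratio for $k$ commodities with specified demands is $O(\sqrt{\log k}\,\log\log k)$. Finally, in a unit-capacity $N\times\dots\times N$ mesh of fixed dimension $d\ge 3$, the minimum multicut is within a constant factor of the maximum number of node-disjoint source–sink paths.

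*Keywords:* Approximation algorithms; multicommodity flow; multicut; network decomposition

## 1. Introduction

In a multicommodity flow problem, $k$ source–sink pairs compete for the edge capacities of one undirected network. We are mainly concerned with maximizing the total amount of flow delivered.

A *multicut* is a set of edges that meets every path from a source to its own sink. Its capacity is an upper bound on the total flow. With one commodity the best such bound is exact. With many it is not, and one wants to know in which networks it is correct up to a constant factor, whatever the commodities are.

Building on the region growing method of Leighton and Rao [12], Garg, Vazirani and Yannakakis [7] proved that the ratio of minimum multicut to maximum flow is $O(\log k)$, and that expanders attain this bound. Tardos and Vazirani [18] used the decomposition theorem of Klein, Plotkin and Rao [10] to obtain $O(r^3)$ for graphs without a $K_{r,r}$ minor. Better decompositions, due to Fakcharoenphol and Talwar [6], Abraham et al. [1], and Conroy and Filtser [5], reduced this to $O(r^2)$, to $O(r)$, and finally to the optimal $O(\log r)$. When demands are specified and the flow is compared with the sparsest cut, the ratio is $O(\log k)$ in general [2,13]. For $n$-node planar graphs Rao [17] proved $O(\sqrt{\log n})$, and a recent preprint [15] gives $O(1)$.

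If an adversary chooses the capacities, an excluded minor is the only possible reason for a constant ratio, since very large and very small capacities simulate contraction and deletion. This leaves open what happens in a network that comes with its own capacities. The simplest test case is the three-dimensional mesh with unit capacities. Large meshes of this kind contain every graph as a minor, and we know of no earlier bound for them that is asymptotically better than $O(\log k)$.

The known decompositions do not help here. They cut each edge with probability proportional to its length in the dual linear program. But every finite metric can be realized by edge lengths on a three-dimensional mesh, so no such guarantee with a constant factor is possible. For the same reason, the decomposition of doubling metrics by Gupta, Krauthgamer and Lee [8] does not apply.

We give a decomposition theorem that uses the geometry of the capacities and assumes nothing about the lengths (Section 3). It yields the ratio $O(d\log 2U)$ for $d$-dimensional meshes with capacities in $[1,U]$. It also yields a constant ratio for doubling networks whose balls satisfy an isoperimetric inequality, and in particular for unit-capacity node-transitive graphs with a bounded doubling constant (Section 4). The bound for meshes is tight in both $d$ and $U$ when $d\ge3$ (Section 5).

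With the parameters of the network fixed, a refinement gives the ratio $O(\sqrt{\log k}\,\log\log k)$ for flows with demands. For the class as a whole this is optimal up to the factor $\log\log k$ (Section 6). In unit-capacity meshes of fixed dimension with equal sides, the flow can be replaced by disjoint paths, which gives an approximate Menger theorem for arbitrary sets of pairs (Section 7).

## 2. Preliminaries

A *network* is a connected graph $G=(V,E)$ on $n\ge2$ nodes with capacities $u(e)>0$. The commodities are pairs $s_i\ne t_i$, for $i=1,\dots,k$. A multicommodity flow assigns nonnegative values to source–sink paths so that the paths through an edge $e$ have total value at most $u(e)$.

A *length function* assigns a length $l(e)\ge0$ to each edge. Its *volume* is $\mathrm{vol}(l)=\sum_e u(e)l(e)$. By linear programming duality, the maximum flow value is the least volume of a length function with $\mathrm{dist}_l(s_i,t_i)\ge1$ for all $i$.

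For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$ and $\delta(S)$ the set of edges leaving it. The *size* and the *mass* of a node $v$ are
$$c(v)=\sum_{e\ni v}u(e),\qquad m(v)=\sum_{e\ni v}u(e)l(e).$$
All weights are extended to sets by summation, so $m(V)=2\,\mathrm{vol}(l)$. For real $R>0$, the ball $B(x,R)$ consists of the nodes at most $R$ *edges* away from $x$. It does not depend on $l$. We write $c(x,R)=c(B(x,R))$. The symbol $\log$ denotes the logarithm to base 2.

Fix parameters $d\ge1$ and $p\ge2$. Given $l$, call $x\in S$ an *$R$-center* of $S$ if the nodes reachable from $x$ by paths inside $S$, with at most $pR$ edges and length at most $1/8$, have total size at least $p^{-d}c(x,R)$. A network is *$(d,p)$-solid* if it has the following two properties.

**(A)** $c(x,aR)\le (pa)^d\,c(x,R)$ for all $x$, all $R>0$ and all $a\ge1$.

**(B)** For every length function, every $R>0$, and every set $S$ that has no $R$-center,
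$$d\,c(S)\le pR\,\big(u(\delta(S))+d\,m(S)\big).$$

Property (A) says that size grows polynomially. Property (B) says that a set with small boundary and small mass contains a large region of small diameter. Both remain true when $p$ is increased. We verify them for concrete networks in Section 4.

## 3. The main theorem

The *strong diameter* of a set of nodes is the diameter, with respect to $l$, of the subgraph it induces. In the algorithms below, $d$ and $p$ are given.

**Theorem 3.1.** *Given a $(d,p)$-solid network and any length function $l$, one can find in polynomial time a partition of $V$ into sets of strong diameter less than $1$ such that the edges between different sets have total capacity $O(d\log p)\,\mathrm{vol}(l)$.*

**Proof.** Region growing [7,12] loses the logarithm of the ratio between the largest and the smallest possible volume of a region. We make this ratio $p^{O(d)}$ in two phases. The first runs from small scales to large ones and bounds the mass of balls from above. It resembles the stopping-time argument in Frostman's lemma. The second runs from large scales to small ones, and adds a uniform length to the edges so that each region starts with a large volume. Property (B) lets us charge the added length to the mass and to a fraction of the cut being built.

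If $\mathrm{vol}(l)=0$, the single set $V$ will do. Otherwise let $\mu$ be any positive node weights with $\mu(v)\ge m(v)$ for all $v$. For the present theorem we take $\mu(v)=m(v)+\mathrm{vol}(l)/n$. Put
$$a=2^{11}p^2,\qquad K=(p^2a)^d,\qquad L=16\ln(4pK).$$
Then $L\le16d\ln(2^{13}p^5)$. Hence $L=O(d\log p)$ and $L\le128dp$.

*First phase.* Let $X$ be the set of unassigned nodes, initially $V$. For $R=1,2,4,\dots$ in turn, do the following as long as some $x\in V$ satisfies
$$\mu(X\cap B(x,R))\ge p\,c(x,2R)/R.$$
The edge sets $\delta(B(x,r))$ for $r=R,\dots,2R-1$ are disjoint, so one of them has capacity at most $c(x,2R)/R$. For this $r$, remove $W=X\cap B(x,r)$ from $X$. We call $W$ a *piece* of scale $R_W=R$.

The set $X$ is empty after any round with $R\ge p\,c(V)/\min_v\mu(v)$, so there are polynomially many rounds. The edges from $W$ to later pieces have capacity at most $\mu(W)/p$. Thus the first phase cuts capacity at most $\mu(V)/p$. Every piece satisfies
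$$c(W)/R_W\le \mu(W)/p. \tag{1}$$
Also, $W$ was unassigned at the end of every earlier round. So for every node $y$ and every power of two $R$ with $1\le R<R_W$,
$$\mu(W\cap B(y,R))< p\,c(y,2R)/R. \tag{2}$$

*Second phase.* We divide each piece $W$ into *clusters*. Let $Y$ be the part of $W$ not yet in a cluster. For $x\in Y$ and $T\ge1$, let $S_\rho$ be the set of nodes within distance $\rho$ of $x$ in the subgraph induced by $Y$, under the lengths $l+1/T$. Call $x$ a *$T$-seed* of $Y$ if
$$c(S_{1/4})\ge c(x,T)/K.$$
Every node of $Y$ is a $1$-seed, because $c(x)=c(x,1/2)\ge(2p)^{-d}c(x,1)$.

Choose the **largest** power of two $T\le R_W$ for which $Y$ has a $T$-seed, and let $x$ be such a seed. Write $\delta_Y(S)$ for the set of edges between $S$ and $Y\setminus S$. For $\rho\in[1/4,1/2)$ define
$$F(\rho)=\frac{c(S_{1/4})}{T}+\int_0^\rho u(\delta_Y(S_\tau))\,d\tau .$$
An edge $e$ contributes at most $u(e)(l(e)+1/T)$ to the integral, and it contributes only if it has an end in $S_\rho$. Therefore
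$$\frac{c(x,T)}{KT}\le F(\rho)\le\mu(S_\rho)+\frac{2c(S_\rho)}{T}. \tag{3}$$

Call $\rho$ *cheap* if $u(\delta_Y(S_\rho))\le LF(\rho)$. We claim that the radii in $[1/4,1/2)$ that are not cheap have measure at most $1/16$. If $T=1$, then $S_\rho=\{x\}$ and every radius is cheap. If $T\ge2$, then $S_\rho\subseteq W\cap B(x,T/2)$, and (2) gives
$$\mu(S_\rho)+2c(S_\rho)/T\le 4p\,c(x,T)/T. \tag{4}$$
By (3) and (4), $\ln F$ increases by at most $\ln(4pK)=L/16$ over the interval. Its derivative is $u(\delta_Y(S_\rho))/F(\rho)$ except at finitely many points, and the claim follows.

Choose a cheap $\rho$, make $S=S_\rho$ a cluster, record $T_S=T$, and remove $S$ from $Y$. Repeat until $Y$ is empty. The cluster has strong diameter less than 1, and
$$u(\delta_Y(S))\le L\big(\mu(S)+2c(S)/T_S\big). \tag{5}$$
There are at most $n$ different sets $S_\rho$, so one that satisfies (5) can be found by inspection.

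*The capacity of the cut.* Let $C$ be the total capacity of the edges between different clusters, including those cut in the first phase. Let $Z=\sum_S c(S)/T_S$, summed over all clusters. By (5),
$$C\le\mu(V)/p+L\big(\mu(V)+2Z\big). \tag{6}$$

By (1), the clusters with $T_S=R_W$ contribute at most $\mu(V)/p$ to $Z$. Consider any other cluster $S$, write $T=T_S$, and put $R=2T/a$. When $S$ was formed, $Y$ had no $2T$-seed.

Suppose that $y$ is an $R$-center of $S$. The paths in the definition of a center lie in $Y$. Under the lengths $l+1/(2T)$ they have length at most $1/8+p/a\le1/4$. By (A), they reach nodes of total size at least
$$p^{-d}c(y,R)\ge c(y,2T)/K.$$
This makes $y$ a $2T$-seed, a contradiction. So $S$ has no $R$-center, and (B) gives
$$\frac{c(S)}{T}\le\frac{2p}{ad}\,u(\delta(S))+\frac{2p}{a}\,\mu(S).$$
The sum of $u(\delta(S))$ over all clusters is $2C$. Consequently
$$Z\le\frac{2\mu(V)}{p}+\frac{C}{512\,dp}. \tag{7}$$
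Substituting (7) into (6), and using $p\ge2$ and $L\le128dp$, we obtain $C\le(3L+\frac12)\mu(V)+C/2$. Hence
$$C\le 7L\,\mu(V). \tag{8}$$
Since $\mu(V)=3\,\mathrm{vol}(l)$, the theorem follows. $\square$

**Theorem 3.2.** *In a $(d,p)$-solid network with any set of source–sink pairs, the ratio of minimum multicut to maximum flow is $O(d\log p)$. A multicut within this factor of the maximum flow can be found in polynomial time.*

**Proof.** Apply Theorem 3.1 to an optimal dual solution $l$. No cluster contains both ends of a commodity, and $\mathrm{vol}(l)$ is the maximum flow value. $\square$

## 4. Meshes and doubling networks

A *mesh* of dimension $d$ has node set $[n_1]\times\dots\times[n_d]$, where $[N]=\{1,\dots,N\}$ and all $n_i\ge2$. Two nodes are adjacent if they differ by 1 in one coordinate and agree in the others. A *line* in direction $i$ is obtained by fixing all coordinates except the $i$th.

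**Lemma 4.1.** *A $d$-dimensional mesh with capacities in $[1,U]$ is $(d,90U)$-solid.*

**Proof.** Every node has size between $d$ and $2dU$. For (A), divide the displacement of a node from $x$ by $\lceil a\rceil$ and round each coordinate toward zero. This maps $B(x,aR)$ into $B(x,R)$, with at most $(2\lceil a\rceil-1)^d\le(3a)^d$ preimages per node. Thus $c(x,aR)\le 2U(3a)^dc(x,R)$.

For (B) we use an entropy argument of the kind used for the Loomis–Whitney inequality. Let $S\neq\emptyset$ have no $R$-center. Put $r=\lfloor R/d\rfloor+1$ and $r_i=\min(r,n_i)$. Since $R<dr$ and $\sum_{j\in\mathbb Z}e^{-|j|/r}\le 3r$, every node $x$ satisfies
$$|B(x,R)|\le e^{R/r}\sum_{y\in V} e^{-\|y-x\|_1/r}\le(3e)^d\prod_i r_i .$$
As $12e^2<90$, a node that reaches at least $(2e)^{-d}\prod_ir_i$ nodes by the paths allowed in the definition is an $R$-center. If $r=1$, every node of $S$ does so. Therefore $R\ge d$, and $r\le2R/d$.

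For each direction $i$ we partition $S$ into *segments*. Scan each maximal run of nodes of $S$ on a line in direction $i$. End the current segment when it has $r_i$ nodes, when the next edge would raise its length above $1/(8d)$, or when the run ends.

At most $|S|/r_i$ segments end for the first reason. At most $8d\,l(E_i(S))$ end for the second, where a subscript $i$ selects the edges in direction $i$. A run is either a whole line or is incident with an edge of $\delta_i(S)$, and at most $|S|/r_i$ runs are whole lines. So the number of segments satisfies
$$N_i\le 2|S|/r_i+b_i,\qquad\text{where } b_i=|\delta_i(S)|+8d\,l(E_i(S)).$$
Put $b=\sum_ib_i$, and note that $b\le u(\delta(S))+4d\,m(S)$.

Choose $X_0$ uniformly from $S$. For $i=1,\dots,d$, choose $X_i$ uniformly from the segment in direction $i$ that contains $X_{i-1}$. Every $X_i$ is uniform on $S$. The resulting path stays in $S$, has length at most $1/8$, and has at most $d(r-1)\le R$ edges.

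The pair $X_0,X_d$ determines all the intermediate nodes. The reciprocal of the number of nodes in the $i$th segment has expectation $N_i/|S|$. The chain rule for entropy and Jensen's inequality therefore give
$$H(X_d\mid X_0)=\sum_iH(X_i\mid X_{i-1})\ge\sum_i\ln\frac{|S|}{N_i}.$$
So some node of $S$ reaches at least
$$\prod_i\frac{|S|}{N_i}\ \ge\ 2^{-d}\exp\Big(-\frac{rb}{2|S|}\Big)\prod_ir_i$$
nodes. This node is not a center, which forces $2d|S|<rb$. Finally,
$$d\,c(S)\le 2d^2U|S|<dUrb\le 2URb\le 8UR\big(u(\delta(S))+d\,m(S)\big).\qquad\square$$

**Corollary 4.2.** *In a $d$-dimensional mesh with capacities in $[1,U]$, the ratio of minimum multicut to maximum flow is $O(d\log 2U)$, and the minimum multicut can be approximated within this factor in polynomial time.*

Coordinates are not needed for a constant ratio. Consider the following two conditions, with $d,q\ge1$.

**(D)** $c(x,2R)\le2^dc(x,R)$ for all $x$ and all $R>0$.

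**(I)** For every ball $B=B(x,R)$ with $R\ge1$ and every $A\subseteq V$,
$$\min\{c(B\cap A),\,c(B\setminus A)\}\le qR\cdot u\big(\delta(A)\cap E(B(x,2R))\big).$$

These are the usual doubling condition and relative isoperimetric inequality. The second says that no ball has a bottleneck.

**Lemma 4.3.** *A network satisfying (D) and (I) is $(d,p)$-solid with $p=128\,dq\,8^d$.*

**Proof.** Condition (D) gives $c(x,aR)\le(2a)^dc(x,R)$, which implies (A). For (B) we use the standard telescoping argument over concentric balls; see [9].

Fix $x$. For a function $f$ on $V$, let $f_r$ be its $c$-weighted average on $B(x,r)$. Integrating (I) over the level sets of $f$ bounds the deviation of $f$ from a median. The deviation from the mean is at most twice as large. So for $r\ge1$,
$$\sum_{y\in B(x,r)}c(y)|f(y)-f_r|\le2qr\sum_{vw\in E(B(x,2r))}u(vw)|f(v)-f(w)|. \tag{9}$$

Let $S$ have no $R$-center. Let $\lambda$ equal $l$ on $E(S)$, $1$ on $\delta(S)$, and $0$ elsewhere. Put $g(v)=\sum_{e\ni v}u(e)\lambda(e)$, so that $g(V)\le m(S)+2u(\delta(S))$. Write $\bar g(x,r)=g(B(x,r))/c(x,r)$ and $\eta=1/(8pR)$.

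For $x\in S$, let $f$ be the distance from $x$ under the lengths $\lambda+\eta$. By (9) and (D),
$$|f_r-f_{r/2}|\le q4^dr\,(\bar g(x,2r)+\eta)\qquad(r\ge1).$$
Moreover $f_r=0$ for $r<1$. Summing over those $r=R,R/2,R/4,\dots$ that are at least 1, we get
$$f_R\le\tfrac1{32}+q4^d\sum_r r\,\bar g(x,2r).$$

A path from $x$ of $(\lambda+\eta)$-length at most $1/8$ stays in $S$, has at most $pR$ edges, and has $l$-length at most $1/8$. If $f_R\le1/16$, then by Markov's inequality such paths reach half the size of $B(x,R)$, and $x$ is a center. Hence every $x\in S$ satisfies
$$1\le32q4^d\sum_r r\,\bar g(x,2r). \tag{10}$$

If $x\in B(v,r)$, then $c(v,r)\le 2^dc(x,r)$. It follows that $\sum_xc(x)\bar g(x,r)\le2^dg(V)$ for every $r$. Multiplying (10) by $c(x)$ and summing over $S$ gives
$$c(S)\le 64q8^dR\,g(V)\le128q8^dR\,\big(u(\delta(S))+m(S)\big),$$
which implies (B). $\square$

**Corollary 4.4.** *In a network satisfying (D) and (I), the ratio of minimum multicut to maximum flow is $O(d^2+d\log q)$. In a unit-capacity node-transitive graph satisfying (D), it is $O(d^2)$. In both cases there is a polynomial-time approximation algorithm with the same factor.*

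**Proof.** It remains only to verify (I) for node-transitive graphs. Choose a uniformly random shortest path for each ordered pair of nodes at most $2R$ edges apart. By symmetry, the expected number of these paths through a given node is at most $3R|B(x,2R)|\le3R2^d|B|$. Each path from $B\cap A$ to $B\setminus A$ stays in $B(x,2R)$ and crosses $\delta(A)$. So
$$|B\cap A|\,|B\setminus A|\le3R2^d|B|\cdot|\delta(A)\cap E(B(x,2R))|.$$
The degree is at most $2^d$, by (D) with $R=1/2$. Thus (I) holds with $q=6\cdot4^d$. $\square$

## 5. A matching lower bound

Meshes of dimension at most two are planar, so by [18] their ratio is $O(1)$ for all capacities. In every higher dimension Corollary 4.2 is tight.

**Theorem 5.1.** *For all $d\ge3$ and $U\ge1$ there is a $d$-dimensional mesh with capacities in $[1,U]$, and a set of commodities in it, for which the ratio of minimum multicut to maximum flow is $\Omega(d\log2U)$.*

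**Proof.** Let $S$ be a subset of a product of $t$ finite sets, and let $X$ be uniform on $S$. Let $A_i$ be the set of points of $S$ that agree with $X$ outside the $i$th factor. The chain rule for entropy gives the well-known inequality
$$\sum_i\mathbb E\log|A_i|\le\log|S|. \tag{11}$$

If $U<256$, take the mesh $[2]^d$ with unit capacities. Let all pairs at least $d/4$ edges apart be commodities. The flow is at most $4|E|/d$. A component $S$ left by a multicut lies in a Hamming ball of radius $d/4$, so $|S|\le2^{0.82d}$. By (11), $|\delta(S)|\ge0.18d|S|$. The multicut therefore has at least $0.18|E|$ edges, and the ratio is $\Omega(d)$.

Now let $U\ge256$, and let $N\ge 16$ be the largest even integer with $N^2\le U$. There is an absolute constant $\gamma\in(0,1]$ and a 3-regular graph $H$ on $[N]$ in which every set of $j\le N/2$ nodes is left by at least $\gamma j$ edges [3].

Partition the mesh $M=[N]\times[N]\times[2]$ into the trees
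$$P_i=\{(i,j,1):j\in[N]\}\cup\{(j,i,2):j\in[N]\}.$$
Any two of them are adjacent. Give capacity $U$ to the edges inside the trees, and to one edge between $P_i$ and $P_j$ for each edge $ij$ of $H$. Give all other edges capacity 1. Let an edge with ends in $P_i$ and $P_j$ have length $\mathrm{dist}_H(i,j)$. The volume is at most $3UN/2+5N^3\le7UN$.

Suppose a set $A$ of at most $N^2$ nodes of $M$ contains $f$ of the trees and splits $g$ others. Then $f\le N/2$. The number of edges of capacity $U$ in $\delta(A)$ is at least $\max(g,\gamma f-3g)\ge\gamma(f+g)/5$. Since $|A|\le2N(f+g)$,
$$u(\delta(A))\ge\frac{\gamma U|A|}{10N}. \tag{12}$$

Let $t=\lfloor d/3\rfloor$, and let $G$ be the Cartesian product of $t$ copies of $M$. Each edge inherits its capacity and length from its factor. Let the commodities be all pairs at distance at least $D=(t/4)\log_6N$. By duality the flow is at most $7tU|V|/(2ND)$.

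The number of $t$-tuples of nodes of $H$ within total distance $D$ of a given tuple is at most
$$\sum_{j_1+\dots+j_t\le D}3^{j_1+\dots+j_t}\le6^D2^t\le N^{t/2}.$$
So a component $S$ left by a multicut has $|S|\le N^{t/2}(2N)^t\le N^{7t/4}$. By (11), $\sum_i\Pr[\,|A_i|\le N^2\,]\ge t/8$. Applying (12) to these small fibers gives $u(\delta(S))\ge\gamma tU|S|/(80N)$. The multicut has capacity at least $\gamma tU|V|/(160N)$, and the ratio is at least $\gamma D/560=\Omega(d\log U)$.

If $d>3t$, add $d-3t$ factors $[2]$ whose edges have capacity 1 and length 0, and repeat the commodities in every copy of $G$. Both estimates are multiplied by the number of copies. $\square$

All nodes of $M$ have size between $U$ and $5U$, so $M$ satisfies (D) with an absolute constant. Condition (I) therefore cannot be dropped from the first part of Corollary 4.4.

## 6. Flows with demands

Suppose now that commodity $i$ has a demand $D_i>0$. Let $z^*$ be the largest $z$ such that $zD_i$ units of every commodity $i$ can be routed at once. The *sparsity* of a cut is its capacity divided by the demand it separates, and is at least $z^*$.

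To compare the two we need a refinement of Theorem 3.1. Given a partition and a length function, call a node *$\theta$-padded* if its distance from every node outside its own set is at least $\theta$.

**Lemma 6.1.** *In a $(d,p)$-solid network, let $l$ be a length function of positive volume, and let $\omega$ be nonnegative node weights, not all zero. Then there are a partition into sets of strong diameter less than $1$, a number $\theta=\Omega(1/(d\log p))$ depending only on $d$ and $p$, and a length function $h$ with*
$$\mathrm{vol}(h)=O\Big(\frac{\log p}{p}\Big)\mathrm{vol}(l),$$
*such that the nodes that are $\theta$-padded under $l+h$ have at least half of the total weight $\omega(V)$.*

**Proof.** Scale $\omega$ so that $\omega(V)=\mathrm{vol}(l)$. Run the construction of Theorem 3.1 with $\mu=m+\omega+\mathrm{vol}(l)/n$, so that $\mu(V)=4\omega(V)$. Let $\theta=1/(160L)$. We choose the radii with more care.

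Put $\Phi(\rho)=\mu(S_\rho)+c(S_\rho)/T$ and $\psi(\rho)=\ln\Phi(\rho)+\ln c(S_\rho)$. By (4) and the definition of a seed, $\psi$ increases by at most $L/8$ on $[1/4,1/2)$. (It is constant when $T=1$.) So the integral of $\psi(\rho+\theta)-\psi(\rho-\theta)$ over $[1/4+\theta,1/2-\theta)$ is at most $\theta L/4$. This difference therefore exceeds $1/40$ on a set of measure at most $1/16$.

The interval is longer than $1/8$, so it contains a cheap $\rho$ outside this set. Use such a $\rho$, and call $S_{\rho+\theta}\setminus S_{\rho-\theta}$ the *shell* of the cluster. Each of $\Phi$ and $c$ grows by a factor at most $e^{1/40}$ across the shell.

By (7) and (8), $Z\le3\mu(V)$ and $Z=O(\mu(V)\log p/p)$. The shells have total $\omega$-weight at most
$$(e^{1/40}-1)(\mu(V)+Z)\le\omega(V)/2.$$
Start with $h=1$ on the edges cut in the first phase and $h=0$ elsewhere. For each cluster, add $1/T$ on every edge incident with $S_{\rho+\theta}$. Then $\mathrm{vol}(h)\le\mu(V)/p+2Z$, as required.

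It remains to show that a node $v$ in no shell is padded. A path from $v$ of $(l+h)$-length less than $\theta$ stays in one piece. Let $S_\rho$ be the first cluster formed that meets it. At that time the whole path lies in $Y$. On edges incident with $S_{\rho+\theta}$ we have $l+1/T\le l+h$. Following the path from a node of $S_\rho$, we see inductively that it stays in $S_{\rho+\theta}$. Since $v$ is not in the shell, $v\in S_{\rho-\theta}$. The whole path then lies in $S_\rho$. $\square$

**Theorem 6.2.** *In a $(d,p)$-solid network with $k\ge2$ commodities and arbitrary demands, some cut has sparsity $O\big(d\sqrt{\log k}\,\log(p\log k)\big)\,z^*$.*

**Proof.** We combine the distance scales as Rao [17] does, and use Lemma 6.1 to keep the added lengths negligible. Let $J=\log(16k)$, and replace $p$ by $\max(p,J^2)$. By duality there is a length function $l$ with $\mathrm{vol}(l)=z^*$ and $\sum_iD_i\,\mathrm{dist}_l(s_i,t_i)=1$. Let $Q_j$ be the set of commodities whose distance lies in $[2^j,2^{j+1})$. We consider only those integers $j$ with $Q_j\ne\emptyset$.

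Regard each edge $e$ as an interval of length $l(e)$. Let $l_j(e)$ be the measure of the part of $e$ whose distance from the nearest terminal lies in $[2^j/(8k),\,2^j]$. Then $l_j\le l$ and $\sum_jl_j\le Jl$.

Let $i\in Q_j$. Along any path from $s_i$ to $t_i$, the distance from $s_i$ takes all values in $[0,2^j]$. Points within $2^j/(8k)$ of a terminal account for a set of values of measure at most $2^{j-1}$. Hence $\mathrm{dist}_{l_j}(s_i,t_i)\ge2^{j-1}$.

Apply Lemma 6.1 to $l_j/2^{j-1}$, placing weight $D_i$ at $s_i$ for each $i\in Q_j$. The partition separates all pairs in $Q_j$. After scaling back, we obtain lengths $h_j$ with $\mathrm{vol}(h_j)=O(\mathrm{vol}(l_j)/J)$. Thus $\sum_j\mathrm{vol}(h_j)=O(z^*)$.

Give every cluster $S$ an independent random bit $\sigma_S$. For $v\in S$ put
$$f_j(v)=\sigma_S\min\{\theta2^{j-1},\ \mathrm{dist}_{l_j+h_j}(v,V\setminus S)\}.$$
Let $f=\sum_j\pm f_j$, with independent random signs. On an edge $e=vw$ we have $|f_j(v)-f_j(w)|\le l_j(e)+h_j(e)$, so
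$$\mathbb E|f(v)-f(w)|\le\Big(\sum_j(l_j(e)+h_j(e))^2\Big)^{1/2}\le\sqrt J\,l(e)+\sum_jh_j(e).$$
If $i\in Q_j$ and $s_i$ is padded in the $j$th partition, then
$$\mathbb E|f(s_i)-f(t_i)|\ge\mathbb E|f_j(s_i)-f_j(t_i)|\ge\theta2^{j-3}.$$
Summing these estimates gives
$$\mathbb E\sum_{vw}u(vw)|f(v)-f(w)|=O(\sqrt J)\,z^*,\qquad \mathbb E\sum_iD_i|f(s_i)-f(t_i)|\ge\theta/32 .$$
The two sums are the integrals, over $\tau$, of the capacity of the cut $\{v:f(v)>\tau\}$ and of the demand it separates. Some such cut therefore has sparsity $O(\sqrt J/\theta)\,z^*$. $\square$

**Proposition 6.3.** *There are absolute constants $d,p$ and unit-capacity $(d,p)$-solid networks with demands between at most $k$ pairs, for arbitrarily large $k$, in which every cut has sparsity $\Omega(\sqrt{\log k})\,z^*$.*

**Proof.** This follows by the standard duality [2,13] from a theorem of Naor and Young [14]: every embedding into $L_1$ of the ball of radius $r$ in the five-dimensional integer Heisenberg group has distortion $\Omega(\sqrt{\log r})$.

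Let $G$ be the Cayley graph of this group modulo $N$, with its four standard generators. In the integer group, every ball is covered by a bounded number of balls of half the radius. This property passes to $G$. So $G$ satisfies (D) uniformly in $N$, and it is solid by Lemma 4.3 and the proof of Corollary 4.4. Words of length $4r$ have entries of absolute value at most $(4r)^2$, so $G$ contains an isometric copy of the ball of radius $r=\lfloor\sqrt N/5\rfloor$.

Suppose that the ratio in $G$ is at most $\beta$ for all demands. Then demands for which every cut has sparsity at least 1 satisfy $\sum_iD_i\,\mathrm{dist}(s_i,t_i)\le\beta|E|$, with unit lengths. By duality, some nonnegative combination of cut metrics dominates the metric of $G$ and has average edge length at most $\beta$. After averaging over the group, every edge has length at most $4\beta$. Hence $\beta=\Omega(\sqrt{\log N})$, while there are at most $k=N^{10}$ pairs. $\square$

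## 7. Disjoint paths

Kleinberg and Tardos [11] gave a constant factor approximation for edge-disjoint paths in the two-dimensional mesh. They apply randomized rounding [16] to a coarser network whose nodes are blocks of the mesh. We use the same ideas in every dimension to turn Corollary 4.2 into an integral theorem. In this section, constants may depend on $d$.

We begin with a routing lemma based on the random intermediate destinations of Valiant and Brebner [19].

**Lemma 7.1.** *For each $d\ge2$ there is an integer $\kappa$ with the following property. Given a list of pairs of boundary nodes of $[r]^d$, in which each node occurs at most $2d$ times, one can join the pairs, in expected polynomial time, by paths that use each node at most $\kappa$ times.*

**Proof.** First move all endpoints to the *base* $x_1=1$. A node with $x_1=r$ moves straight there. A node on a face $x_j\in\{1,r\}$, with $j\ne1$, moves in direction $j$ until $x_j=x_1$, and then in direction 1 to the base. Different nodes of one face use different lines. So every node is used $O(1)$ times, and every base node receives $O(1)$ endpoints.

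For each pair choose an independent uniform node $z$ of the base. Plan a route from both endpoints to $z$ by correcting the coordinates $2,\dots,d$ in order. A base line in direction $j$ can be used by $O(r^{j-1})$ endpoints, each with probability at most $r^{-(j-2)}$. By the Chernoff bound, with probability at least $1/2$ every line is used by $O(r)$ pairs. Repeat until this happens.

Each pair uses fewer than $2d$ lines. We can therefore color the pairs greedily with $O(r)$ colors so that pairs of one color share no line. Assign $O(1)$ colors to each of the $r$ layers parallel to the base. Each pair rises in direction 1 to the layer of its color and follows its planned route there. Every line is now used $O(1)$ times, and so is every node. $\square$

**Theorem 7.2.** *For each $d\ge2$ there is a constant $C_d$ such that the following holds in the unit-capacity mesh $[N]^d$, for any set of source–sink pairs. If the minimum multicut has $\tau$ edges, then at least $\tau/C_d$ of the pairs can be joined by edge-disjoint paths. For $d\ge3$ the paths can be chosen node-disjoint. A randomized algorithm running in expected polynomial time finds that many paths in expectation.*

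**Proof.** By Corollary 4.2, it suffices to round a maximum flow while losing a constant factor. We sample paths from the flow, spread them out where they are crowded, and then separate them inside blocks of constant size.

Let $b=4\kappa$. If $N<2b$, one path is enough. Otherwise divide $[N]$ into $2^j\ge2$ intervals, each with between $b$ and $2b$ elements. Products of these intervals are *blocks*, and the blocks are the nodes of a mesh $M=[2^j]^d$.

*Sampling.* Consider the dyadic cubes of $M$. A path *uses* a cube of side 1 if it meets that block. It uses a cube of side $r>1$ if it has nodes both inside and outside the cube. The flow using a cube of side $r$ is at most $\beta r^{d-1}$, where $\beta=2d(2b)^d$.

Decompose the flow into polynomially many paths. Select each path independently, with probability $\varepsilon$ times its value, where $\varepsilon=1/(2^{d+3}e\beta)$. A cube of side $r$ is *crowded* if more than $r^{d-1}$ selected paths use it. The whole of $M$ is never crowded. Discard a selected path if one of its endpoints lies in the parent of a crowded cube.

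Given that a path is selected, a cube of side $r$ is crowded only if at least $r^{d-1}$ other selected paths use it. This has probability at most $(e\varepsilon\beta)^{r^{d-1}}$. At most $2^{d+1}$ cubes of each side can cause the path to be discarded. Summing over $r=1,2,4,\dots$ shows that a selected path survives with probability at least $1/2$. We now route all the survivors.

*Spreading.* Partition $M$ into *cells*: the maximal cubes among the parents of crowded cubes, and the remaining single blocks. By maximality, no cell is crowded. Each endpoint of a survivor lies in a single-block cell that no other survivor meets. In particular, the survivors belong to different pairs.

Record the sequence of cells visited by each survivor, and shorten it so that no cell repeats. Two adjacent cells, the smaller of side $r$, are joined by $r^{d-1}$ edges of $M$. At most $r^{d-1}$ survivors step between them, since all of these use the smaller cell. So every step can be given its own edge of $M$.

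Apply Lemma 7.1 inside each cell of side greater than 1, to join the nodes at which the survivors enter and leave. This gives simple paths in $M$ with at most $\kappa$ through any block. The end blocks of each path lie on no other path.

*Separating.* Label all steps of these paths with numbers in $[b]$ so that steps incident with a common block get different labels. A step conflicts with fewer than $4\kappa$ others, so this can be done greedily.

Use local coordinates starting from 1 in each block. Realize a step with label $i$ by the straight segment between the nodes $(i,\dots,i)$ of its two blocks. If a path enters a block with label $i$ and leaves with label $i'$, join $(i,\dots,i)$ to $(i',\dots,i')$ by changing one coordinate at a time. In the end blocks, connect the terminals in any way.

In an intermediate block, a path runs only on lines whose $d-1$ fixed coordinates belong to its own label set $\{i,i'\}$. Different paths have disjoint label sets there, so they share no edge. A common node would have $d-1$ coordinates in each of two disjoint sets, which is impossible for $d\ge3$. $\square$

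A multicut has at least as many edges as there are paths in any edge-disjoint family of source–sink paths. This gives the following.

**Corollary 7.3.** *In the unit-capacity mesh $[N]^d$ of fixed dimension $d\ge3$, the minimum multicut, the maximum multicommodity flow, and the maximum number of pairs that can be joined by node-disjoint paths are all within a constant factor of each other.*

For $d=2$ the statement about node-disjoint paths is false, since the flow can exceed their number by a factor $\Omega(N)$; see [4].
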